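# Feed-Forward or Attention? A Sharp Context-Length Threshold for Format Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem states that a one-layer transformer stores a fixed output prefix in its feed-forward layer (FFN). It concerns one training step of order $\log N$ and contexts of length $T=\Omega(\log N)$, where $N$ is the vocabulary size. We determine when this localization holds and how long it lasts. For a prefix of at least two tokens, the threshold for $K$ steps of stochastic gradient descent at learning rate $\eta$ is
$$T_\star=\frac{2}{\sqrt\pi}\log(N\eta K).$$
Above it, we compute all three weight matrices up to $o(1)$ in Frobenius norm, uniformly over training times $\eta K\le N^{1-\varepsilon}$. Our batch-size condition is necessary, and the exponent of the horizon is optimal. Below the threshold the attention weights diverge. With larger batches, we also show that attention acquires a constant fraction of the format logit, and we compute this fraction. In particular, the earlier theorem fails at $T=\lceil\log N\rceil$.

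## 1 Introduction

Truncating the singular value decomposition of late FFN matrices can raise benchmark accuracy (Sharma et al., 2024). Chen et al. (2025) attribute this to generic associations stored in the FFN, and support their account by analyzing the first gradient steps.

Anonymous (2026) argue that the removed component is an output *format*. Their Theorem 1 considers a one-layer transformer whose training answers carry a fixed prefix with probability $\alpha$. It asserts that at some step $s_\star=\Theta(\log N)$ the FFN is nearly low rank, the attention weights are bounded, and the prefix has probability $\alpha+o(1)$. Persistence after that step is argued only informally. We strengthen this theorem in the same model, with all matrices trained jointly from zero.

First, we follow the whole trajectory for long contexts. The FFN keeps the format, while attention slowly accumulates a copy of it. We then locate the point at which this copy stops being negligible, and describe what happens afterwards. Finally, we use the exact singular values to predict the effect of rank truncation.

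We make three contributions.

1. We prove localization for almost $N/\eta$ steps, with explicit weights. At the earlier horizon and a constant learning rate, the required batch size drops from $\Omega(\log^2N)$ to the optimal $\omega(\log N)$.
2. We find the sharp context-length threshold, including its constant, and quantify the failure below it.
3. We show that the effect of rank truncation on the first format token reverses at training time $N^{\sqrt2-1}$.

## 2 Preliminaries

### 2.1 Model and Training

**Model.** We use the architecture and data of Anonymous (2026), which build on Bietti et al. (2023) and Chen et al. (2025). The embeddings $\{e_k,\tilde e_k\}_{k\in[N]}$ are fixed and orthonormal, as are the unembeddings $\{u_k\}$. For tokens $z_1,z_2,\dots$, set $x_t=e_{z_t}+\tilde e_{z_{t-1}}$, omitting the second term at $t=1$. The logit of token $k$ at position $n$ is
$$u_k^\top W_Fx_n+\sum_{t\le n}a_t\,u_k^\top W_Vx_t,\qquad a=\operatorname{softmax}\big((x_n^\top W_{QK}x_t)_{t\le n}\big).$$

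**Data.** Fix distinct *special* tokens $q=\tau_0,\tau_1,\dots,\tau_L$, and call the other $M=N-L-1$ tokens *ordinary*. A prompt consists of $T-1$ independent uniform tokens from $[N]\setminus\{q\}$, followed by $q$. This is the law of the Markov prompt of Anonymous (2026), whose chain never enters $q$ before position $T$. The answer $\bar y$ is an independent uniform ordinary token. The target is $(\tau_1,\dots,\tau_L,\bar y)$ with probability $\alpha$, and $(\bar y)$ otherwise. The loss is its autoregressive negative log-likelihood.

**Training.** We run $K$ steps of SGD from zero, with learning rate $\eta$ and a fresh batch of size $m$ at each step. The quantities $L\ge1$ and $\alpha,\varepsilon\in(0,1)$ are fixed, while $T\ge2$, $m$, $\eta$ and $K$ may depend on $N\to\infty$. We assume:

- **(C1)** $(1+\varepsilon)\alpha^{-1}\log N\le\eta K\le N^{1-\varepsilon}$.
- **(C2)** $\nu:=\eta^2K/m\to0$.
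- **(C3)** Either $\eta\le1/(4L+4)$, or $\eta\le8-\varepsilon$ and $\eta K=O(\log N)$.

Logarithms are natural. All estimates hold with probability tending to one, uniformly over the indicated steps.

### 2.2 Format Coordinates

Put $b_0=e_q$ and $b_j=e_{\tau_j}+\tilde e_{\tau_{j-1}}$ for $1\le j\le L$. These vectors are orthogonal, with squared norms $n_0=1$ and $n_j=2$ for $j\ge1$. *Transition $j$* is the prediction of $\tau_{j+1}$ at position $T+j$. For $0\le i\le j<L$, define
$$f_j=u_{\tau_{j+1}}^\top W_Fb_j,\qquad v_{ji}=u_{\tau_{j+1}}^\top W_Vb_i,\qquad\gamma_{ji}=b_j^\top W_{QK}b_i,$$
$$a_{ji}=\frac{e^{\gamma_{ji}}}{T-1+\sum_{k\le j}e^{\gamma_{jk}}},\qquad A_j=\sum_{i\le j}a_{ji}v_{ji}.$$
Lemma 2 shows that, on all but a vanishing fraction of prompts, $f_j$ and $A_j$ are the FFN and attention contributions to the logit of $\tau_{j+1}$, up to $o(1)$.

Finally, let $\kappa_j=\sqrt{\pi/(2n_j)}$ and
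$$(\kappa,\Lambda)=\begin{cases}\big(\sqrt{\pi/2},\ \log N\big),&L=1,\\ \big(\sqrt\pi/2,\ \log(N\eta K)\big),&L\ge2.\end{cases}$$
The threshold is $T_\star=\Lambda/\kappa$.

## 3 Mechanistic Analysis of Format Localization

### 3.1 Long Contexts: Format Stays in the FFN

Call a step $s\le K$ *late* if $\eta s\ge(1+\varepsilon)\alpha^{-1}\log N$.

**Theorem 1 (Persistent Localization).** *Assume (C1)–(C3) and $\liminf T/T_\star>1$. The following hold simultaneously for all $s\le K$.*

*(i) **Exact FFN.** We have*
$$W_F=\sum_{j<L}\frac{f_j}{n_j}\,u_{\tau_{j+1}}b_j^\top+R,\qquad\|R\|_F=o(1).$$
*At late steps,*
$$f_0=\log\frac{\alpha N}{1-\alpha}+o(1),\qquad f_j=\log\big(N(2\alpha\eta s-\log N)\big)+o(1)\quad(j\ge1).$$

*(ii) **Exact attention.** The numbers $g_{ji}=\operatorname{erf}^{-1}\!\big(n_if_j/(n_j\kappa_jT)\big)$ are bounded. Up to $o(1)$ in Frobenius norm,*
$$W_V=\sum_{i\le j<L}\frac{\sqrt{2/n_j}\;g_{ji}}{n_i}\,u_{\tau_{j+1}}b_i^\top,\qquad W_{QK}=\sum_{i\le j<L}\frac{g_{ji}^2}{n_jn_i}\,b_jb_i^\top.$$
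*In particular, $A_j=O(1/T)$.*

*(iii) **Format compliance.** At late steps,*
$$\mathbb E_z\big|p_\theta(\tau_1,\dots,\tau_L\mid z_{1:T})-\alpha\big|=o(1).$$
*If $\eta s\le(1-\varepsilon)\alpha^{-1}\log N$, the mean format probability is $o(1)$.*

For example, $T\ge(4/\sqrt\pi)\log N$ gives localization for every horizon allowed by (C1). No upper bound on $T$ is needed.

### 3.2 Short Contexts: Format Enters Attention

**Theorem 2 (The Threshold Is Sharp).** *Assume (C1)–(C3).*

*(i) **Divergence.** If $\limsup T/T_\star\le1$, then $\max_{s\le K}(\|W_V\|_{\rm op}+\|W_{QK}\|_F)\to\infty$ in probability.*

*For the next two parts, also assume $T\le3\log N$, $\eta K\le N^{-\varepsilon}e^{\kappa T}$ and $\nu\le\log^{-7}N$.*

*(ii) **Division of the logit.** Let $L\ge2$ and $D_s=(\log(N\eta s)-\kappa T)_+$. There is $c=c(L)>0$ such that, for all $s\le K$ with $\eta s\ge\alpha^{-1}\log N$,*
$$A_1=\tfrac12D_s+o(\log N),\qquad f_1=\log(N\eta s)-\tfrac12D_s+o(\log N),$$
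$$A_j\ge cD_s-o(\log N)\qquad(1\le j<L).$$
*Moreover, $A_1\ge\frac12(\log N-\kappa T)-o(\log N)$ at every step $s\le K$ whose mean format probability is at least $\alpha/2$.*

*(iii) **One-token prefixes.** Let $L=1$. At the first step whose mean format probability is at least $\alpha/2$, we have $A_0=\frac12(\log N-\kappa T)_+ +o(\log N)$.*

Suppose $L\ge2$ and $\kappa T=(1+\beta)\log N$ with $0<\beta<1$. The two theorems show that localization sets in and then ends at training time $\eta s=N^{\beta+o(1)}$.

The conditions on the batch size and horizon are also tight. Say that training is *localized through step $K$* if, uniformly in $s\le K$, $\|W_V\|_{\rm op}=O(1)$ and $W_F$ is within $o(1)$ in operator norm of $\operatorname{span}\{u_{\tau_{j+1}}b_j^\top:j<L\}$.

**Proposition 3 (Batch Size and Horizon).**

*(i) Under (C1) and (C3), localization through step $K$ implies (C2).*

*(ii) If $\eta\le1/(4L+4)$, (C2) holds and $\eta K=\Theta(N^{1+\varepsilon})$, training is not localized through step $K$.*

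### 3.3 Consequences for Rank-Based Pruning

The first transition has singular value about $\log N$. The others have singular values about $\log(N\eta s)/\sqrt2$, so their order changes during training.

**Corollary 4 (Rank Truncation).** *Under the assumptions of Theorem 1, replace $W_F$ at a late step by its rank-$k$ truncation, and fix $\delta>0$. On all but a vanishing fraction of prompts, the probability of $\tau_1$ becomes*

- *$\alpha+o(1)$ if $k\ge L$, or if $1\le k<L$ and $\eta s\le N^{\sqrt2-1-\delta}$;*
- *$(1+o(1))/N$ if $1\le k<L$ and $\eta s\ge N^{\sqrt2-1+\delta}$.*

### 3.4 Connection to Previous Results

Our results correct two points in Theorem 1 of Anonymous (2026).

First, the constant in $T=\Omega(\log N)$ matters. Take $L\ge2$, $T=\lceil\log N\rceil$, a small constant $\eta$, $K=\lceil\log^2N\rceil$ and $m\ge\log^{10}N$. Their assumptions hold. Since $\sqrt\pi/2<1$, Theorem 2(ii) shows that no step $s\le K$ has both format compliance and bounded $W_V$.

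Second, for $L\ge2$ the decomposition of $W_F$ must include the previous-token embeddings. The vectors $\tilde e_q$ and $e_{\tau_1}$ always enter the FFN together, so $W_F\tilde e_q=W_Fe_{\tau_1}$ at every step. These terms cannot be absorbed into an $o(1)$ residual.

Nguyen and Nguyen-Tang (2025) prove convergence and a separation of roles for noisy in-context recall, using a reparameterized model whose FFN coefficient is estimated separately.

The reduced equations in our proof have close precedents. Tian et al. (2024) discovered the quadratic relation between scores and weights, and its error-function solution, for unnormalized exponential attention with stationary backpropagated gradients. Varre et al. (2026) study a gradient flow of the same form without a competing FFN, and prove that attention polarizes. Zucchet et al. (2025) show that longer sequences delay sparse attention. Our contribution is to derive the reduced equations from SGD on the full softmax model, control them through saturation, and obtain the threshold from the competition with the FFN.

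## 4 Conclusions

For a multi-token prefix, the format logits grow like $\log(N\eta s)$. The FFN supplies them alone until they reach $\frac{\sqrt\pi}{2}T$, after which attention supplies a constant fraction of the further growth. Where the format is stored therefore depends on both context length and training time.

## Limitations

We retain the linear FFN, orthogonal embeddings and fixed prefix of the original model. Its answer is independent of its prompt, so our results do not address answer selection. The original theorem allows any $\eta=O(1)$, whereas we require (C3). At $\alpha=1/2$, the limiting recursion for $f_0$ has a repelling fixed point once $\eta>8$. Below the threshold, we obtain only bounds on the attention share of transitions $j\ge2$. We ran no experiments.

## A Theoretical Details and Proofs

**Notation.** Write $\theta=(F,V,Q)=(W_F,W_V,W_{QK})$. Unmarked norms are Euclidean or Frobenius, $\sigma$ is the logistic function, and $\Delta$ denotes a one-step increment. All updates are combinations of outer products of the fixed embeddings and unembeddings. We therefore identify $u_k$ with the standard basis of $\mathbb R^N$.

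**Loss and gradients.** For $0\le j\le L$, let $\xi_j$ and $p_j$ be the logits and prediction at position $T+j$. Let $p_j^*$ be the target law there, and put $r_j=p_j^*-p_j$. With $\pi_0=1$ and $\pi_j=\alpha$ for $j\ge1$, the population loss is a constant plus
$$\mathcal E=\sum_j\pi_j\,\mathbb E\,\mathrm{KL}(p_j^*\|p_j),\qquad-\nabla\mathcal E=\sum_j\pi_j\,\mathbb E\sum_kr_j(k)\nabla\xi_j(k).$$
Since $\|x_t\|\le\sqrt2$, every $r\in\mathbb R^N$ satisfies
$$\Big\|\sum_kr(k)\nabla_{F,V}\,\xi_j(k)\Big\|\le2\|r\|,\qquad\Big\|\sum_kr(k)\nabla_Q\,\xi_j(k)\Big\|\le C\|V\|\|r\|.\tag{1}$$
The entries of $r_j$ sum to zero, so Pinsker's inequality gives $\|r_j\|^2\le\frac12\|r_j\|_1^2\le\mathrm{KL}(p_j^*\|p_j)$.

For $j<L$, define
$$w_j=f_j+A_j,\qquad\rho_j=\pi_j\,\mathbb E\,r_j(\tau_{j+1}),\qquad h_j(s)=\eta\sum_{s'<s}\rho_j(\theta_{s'}).$$
We call $h_j$ the *clock* of transition $j$. For $j\ge1$, the inequality $1-p\le-\log p$ gives $0\le\rho_j\le\mathcal E$.

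**Regular states.** The *active subspace* is spanned by the mutually orthogonal gradients of the linear coordinates $f_j,v_{ji},\gamma_{ji}$. Let $\theta^\perp$ be the component of $\theta$ orthogonal to it. Fix a constant $B$ and one of the two cases below. A state is *regular* if $\|\theta^\perp\|\le1$, $\|(F,V)\|\le2\log^{3/2}N$, and the condition for that case holds.

- **Case (a):** $\|V\|,\|Q\|\le B$.
- **Case (b):** $|v_{j0}|\le B$, $\gamma_{j0}\le B$ and $v_{ji}\le(1-\varepsilon/2)\log N$ for all $1\le i\le j<L$.

Case (b) is used only under the additional assumptions of Theorem 2(ii)–(iii), which imply $T=\Theta(\log N)$. Let $S$ be the first irregular step, or $K$ if there is none by then. Constants may depend on $B$ unless stated otherwise.

### A.1 Training Dynamics of the FFN and Attention

**Lemma 1 (Cumulative Loss).** *We have $\eta\sum_{s<K}\mathcal E(\theta_s)\le\log^3N$ and $\max_{s\le K}\|(F,V)\|\le2\log^{3/2}N$. If $\eta\le1/(4L+4)$, this remains true for $\eta K\le N^2$.*

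**Lemma 2 (Reduction of the Gradient).** *At a regular state,*
$$-\nabla\mathcal E=\sum_{j<L}\rho_j\nabla w_j+d,\qquad\|d\|\le N^{o(1)}\Big(N^{-1}+\sqrt{\mathcal E/N}+N^{-\varepsilon/4}\mathcal E\Big),\tag{2}$$
$$\mathbb E\,|p_0(\tau_1)-\sigma(w_0-\log N)|\le N^{-1/2+o(1)},\tag{3}$$
$$\rho_j=(\alpha+o(1))\,\sigma(\log N-w_j)+O(N^{-1+o(1)})\qquad(1\le j<L).\tag{4}$$
*The FFN and attention parts of $\xi_j(\tau_{j+1})$ are $f_j+o(1)$ and $A_j+o(1)$ on all but a vanishing fraction of prompts.*

**Lemma 3 (Reduced Recursion).** *For $s<S$, write $\Delta\theta=\sum_j\Delta h_j\nabla w_j+\chi_s$. Let $\Gamma=1$ in case (a) and $\Gamma=\log^{3/2}N$ in case (b). For any given sequence of linear maps $J_s$ of norm $O(\Gamma)$, each determined before batch $s$ is drawn,*
$$\sum_{s<S}\|\chi_s\|^2=o(\Gamma^{-2}),\qquad\max_{s\le S}\Big\|\sum_{s'<s}J_{s'}\chi_{s'}\Big\|=o(1).\tag{5}$$
*Consequently, $\|\theta^\perp\|=o(1)$ and $f_j=n_jh_j+o(1)$ for $s\le S$. Up to errors whose sum over any interval of steps is $o(1)$,*
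$$\Delta v_{ji}=n_ia_{ji}\,\Delta h_j,\qquad\Delta\gamma_{ji}=n_jn_ia_{ji}(v_{ji}-A_j)\,\Delta h_j.\tag{6}$$

We call the right-hand sides of (6) the *drifts*.

**Lemma 4 (FFN Clocks).** *In case (a), suppose $T=\Omega(\log N)$. For $s\le S$ the clocks are nonnegative, and $\sum_{s<S}(\Delta h_j)^2=O(\log N)$. At late steps $s\le S$, the formulas for $f_j$ in Theorem 1(i) hold.*

**Lemma 5 (Attention Before Saturation).** *In either case, suppose $T=\Omega(\log N)$, and fix $j<L$ and $\bar\omega<\kappa_j/n_j$. Consider an initial range of steps $s\le S$ on which $0\le h_j\le\bar\omega T$ and $\sum(\Delta h_j)^2=O(\log N)$. On this range,*
$$v_{ji}=\sqrt{2/n_j}\;g+o(1),\qquad\gamma_{ji}=g^2+o(1),\qquad\text{where }g=\operatorname{erf}^{-1}\frac{n_ih_j}{\kappa_jT}.$$

**Lemma 6 (Attention After Saturation).** *In case (b), consider steps $s\le S$. For $j=0$, consider only steps up to the first one with $\rho_0<0$. Put $E_j=(n_jh_j-\kappa_jT)_+$. Then $v_{ji}\ge-o(1)$, $A_j$ is nondecreasing up to $o(1)$, and*
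$$\sum_iv_{ji}=E_j+o(T),\qquad cE_j-o(T)\le A_j\le E_j+o(T),\tag{7}$$
*where $c=c(L)>0$. For $j\le1$, we have $A_j=E_j+o(T)$. For $j\ge1$, we have $2h_j\le\log(N\eta K)+O(1)$ and $|v_{j0}|,\gamma_{j0}\le B_0$, where $B_0$ does not depend on $B$.*

### A.2 Proofs

**Proof of Lemma 1.** If $\eta K=O(\log N)$, then (1) gives $\|(F,V)\|=O(\log N)$. Hence $\mathcal E=O(\log N)$, and both claims follow.

Now let $\eta\le1/(4L+4)$. We use the comparator argument of convex optimization (Zinkevich, 2003; Ji and Telgarsky, 2018). The loss is convex in $P=(F,V)$ for every $Q$, and does not depend on $Q$ when $V=0$. Define $P^*=(F^*,0)$ by the following nonzero entries:

- $F^*e_q$ equals $\log(\alpha M/(1-\alpha))$ at $\tau_1$ and $-\log N$ at the other special tokens;
- $F^*e_{\tau_j}$ equals $3\log N$ at $\tau_{j+1}$, for $1\le j<L$;
- $F^*e_{\tau_L}$ equals $-\log N$ at every special token.

Then $\|P^*\|=O(\log N)$, and its excess loss is $\mathcal E^*=O(N^{-2})$. By (1) and Pinsker's inequality, $\|\nabla_P\mathcal E\|^2\le4(L+1)\mathcal E$. Conditionally on the past, convexity gives
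$$\mathbb E\|P_{s+1}-P^*\|^2\le\|P_s-P^*\|^2-\eta\mathcal E(\theta_s)+2\eta\mathcal E^*+C\eta^2/m.$$
Therefore
$$\|P_s-P^*\|^2+\eta\sum_{s'<s}\mathcal E(\theta_{s'})+(K-s)(2\eta\mathcal E^*+C\eta^2/m)$$
is a nonnegative supermartingale with initial value $O(\log^2N)$. By the maximal inequality, it ever exceeds $\log^3N$ with probability $O(1/\log N)$. ∎

**Proof of Lemma 2.** Let $\mathcal G$ be the event that the last $\min(T-1,\lceil3\log N\rceil)$ random prompt tokens are ordinary. Its complement has probability $N^{-1+o(1)}$, and by (1) contributes at most $N^{-1+o(1)}$ to $d$. In case (b), all random prompt tokens are ordinary on $\mathcal G$.

*Step 1: the format logit.* Fix $j<L$ and write $\xi=\xi_j(\tau_{j+1})$. Define the blank input by $x_t^\circ=0$ for $t<T$ and $x_{T+i}^\circ=b_i$. On this input, $\xi$ equals $w_j$. Each $x_t-x_t^\circ$ is a sum of at most two embeddings of uniform tokens. Thus every matrix $Y$ satisfies
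$$\mathbb E\|Y(x_t-x_t^\circ)\|^2\le4\|Y\|^2/(N-1).\tag{8}$$

Fix a unit parameter direction $\dot\theta$. Let $c_t=x_{T+j}^\top Qx_t$ and $y_t=u_{\tau_{j+1}}^\top Vx_t$, and define $\dot c_t,\dot y_t$ in the same way from $\dot\theta$. Then
$$\langle\nabla\xi,\dot\theta\rangle=u_{\tau_{j+1}}^\top\dot Fx_{T+j}+\sum_ta_t\dot y_t+\sum_ta_t\dot c_t\Big(y_t-\sum_{t'}a_{t'}y_{t'}\Big).\tag{9}$$
Let $\delta_t$ be the sum of the absolute differences of $c_t,y_t,\dot c_t,\dot y_t$ from their blank values.

On $\mathcal G$, the difference $c_t-c_t^\circ$ involves only a matrix of bounded norm. This matrix is $Q$ in case (a). It is $Q^\perp$ in case (b), where each $x_t-x_t^\circ$ is orthogonal to all the $b_i$. Hence $|c_t-c_t^\circ|\le C$ on $\mathcal G$, and (8) gives $\|\delta_t1_{\mathcal G}\|_{L^2}\le N^{-1/2+o(1)}$.

A bounded change of scores changes each softmax weight by a bounded factor. Interpolating between the two score vectors therefore gives $\|a-a^\circ\|_1\le C\sum_ta_t^\circ\delta_t$. The weights $a^\circ$ do not depend on the prompt, and $y_t,\dot y_t,\dot c_t$ are bounded by $N^{o(1)}$. Applying (8) to the FFN term as well, we obtain from (9) that
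$$\|(\xi-w_j)1_{\mathcal G}\|_{L^2}+\|\langle\nabla\xi-\nabla w_j,\dot\theta\rangle1_{\mathcal G}\|_{L^2}\le N^{-1/2+o(1)}.\tag{10}$$
The first estimate holds separately for the FFN and attention parts, which proves the last claim of the lemma. By Cauchy–Schwarz, Pinsker's inequality and a supremum over $\dot\theta$,
$$\big\|\pi_j\mathbb E[r_j(\tau_{j+1})\nabla\xi]-\rho_j\nabla w_j\big\|\le N^{o(1)}\big(N^{-1}+\sqrt{\mathcal E/N}\big).$$

*Step 2: the other logits.* The ordinary rows of $F$ and $V$ belong to $\theta^\perp$. The vector of ordinary logits therefore has norm at most 2, and the sum of their exponentials is $N+O(\sqrt N)$.

On $\mathcal G$, we claim that every special logit at position $T+j$, other than that of $\tau_{j+1}$, is at most
$$o(\log N)\quad\text{for }j\in\{0,L\},\qquad(1-\varepsilon/2+o(1))\log N\quad\text{for }1\le j<L.\tag{11}$$
The active part of $F$ contributes nothing to these logits, and $F^\perp,V^\perp$ contribute $O(1)$. This settles case (a), where $V$ is bounded. In case (b), we bound the contribution of the active part of $V$ as follows.

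- At $j=0$, only the bounded values $v_{k0}$ with $k\ge1$ occur.
- At $j=L$, all scores come from $Q^\perp$. Every attention weight is $O(1/T)$, so the contribution is $O(\|V\|/T)=o(\log N)$.
- At $1\le j<L$, position $T$ has weight $O(1/T)$ because $\gamma_{j0}\le B$. Thus $v_{00}$ contributes $o(\log N)$. Every other active value is at most $(1-\varepsilon/2)\log N$.

This proves (11).

It follows that on $\mathcal G$ we have $p_j(\tau_{j+1})=\sigma(\xi-\log N+o(1))$, and that for $j=0$ the error is $O(N^{-1/2})$. Now (10) gives (3). By Chebyshev's inequality, $|\xi-w_j|\le1/\log N$ outside an event of probability $N^{-1+o(1)}$. This gives (4).

*Step 3: the other residuals.* Let $r_j'$ be $r_j$ with its $\tau_{j+1}$ entry set to zero, and let $r_L'=r_L$. We work on $\mathcal G$.

For $j\in\{0,L\}$, the special entries of $r_j'$ have size at most $N^{-1+o(1)}$. The ordinary entries of $p_j$ and $p_j^*$ are $O(1/N)$, so
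$$\sum_{k\text{ ordinary}}r_j(k)^2\le\frac CN\sum_k\Big(\sqrt{p_j^*(k)}-\sqrt{p_j(k)}\Big)^2\le\frac CN\,\mathrm{KL}(p_j^*\|p_j).$$

For $1\le j<L$, the vector $-r_j'$ is $r_j(\tau_{j+1})$ times a probability vector. By (11), the entries of that probability vector are at most $N^{-\varepsilon/2+o(1)}$. Hence
$$\pi_j\mathbb E[\|r_j'\|1_{\mathcal G}]\le N^{-\varepsilon/4+o(1)}\rho_j\le N^{-\varepsilon/4+o(1)}\mathcal E.$$
Applying (1) to each $r_j'$ and adding Step 1 proves (2). ∎

**Proof of Lemma 3.** We have $\chi_s=\eta d_s+\zeta_s$, where the sampling errors $\zeta_s$ are martingale differences. Lemma 1, (2) and Cauchy–Schwarz give
$$\eta\sum_{s<S}\|d_s\|\le N^{o(1)}\big(N^{-\varepsilon}+N^{-\varepsilon/2}+N^{-\varepsilon/4}\big)\le N^{-\varepsilon/5}.$$
At regular states $\|V\|=O(\Gamma)$. By (1), $\mathbb E\sum_{s<S}\|\zeta_s\|^2\le C\Gamma^2\nu$. In both cases $\Gamma^4\nu\to0$, so Markov's inequality and Doob's $L^2$ inequality prove (5).

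Each $\nabla w_j$ lies in the active subspace. The gradients of $f_j,v_{ji},\gamma_{ji}$ have squared norms $n_j,n_i,n_jn_i$, respectively. Also $\partial A_j/\partial v_{ji}=a_{ji}$ and $\partial A_j/\partial\gamma_{ji}=a_{ji}(v_{ji}-A_j)$. The remaining claims follow. ∎

We apply (5) to only a bounded number of sequences $J_s$, so all its applications hold simultaneously.

**Proof of Lemma 4.** In case (a), $A_j=O(1/T)$. Hence $w_j=n_jh_j+o(1)$.

*Step 1: transitions $j\ge1$.* Put $y=2h_j$ and $\Phi(y)=y+e^y/N$. While $e^y/N\le3\eta K$, the additive error in (4) is negligible, and $\Delta y=(2\alpha+o(1))\eta/\Phi'(y)$. The increments are bounded and $\Phi''/\Phi'=\sigma(y-\log N)$, so Taylor's formula gives
$$\Delta\Phi=(2\alpha+o(1))\eta+O\big(\sigma(y-\log N)\,\Delta y\big).$$
The last terms form a left Riemann sum of an increasing function. Summing,
$$y+e^y/N=(2\alpha+o(1))\eta s+O\big(\log(1+e^y/N)\big).$$
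Since $2\alpha<2$, the bound $e^y/N\le3\eta K$ persists.

At a late step the last error is $o(\eta s)$, and $y\le\log N+o(\eta s)$. Thus $e^y/N\ge(\alpha-o(1))\eta s\ge1$, so $y=\log N+o(\eta s)$. We conclude that
$$e^y/N=(1+o(1))(2\alpha\eta s-\log N).$$
The clock is nondecreasing, so $\sum(\Delta h_j)^2\le\eta h_j=O(\log N)$.

*Step 2: transition 0.* Put $y=h_0-\log N$ and $y^*=\log(\alpha/(1-\alpha))$. By (3),
$$\Delta y=\eta\big(\alpha-\sigma(y)+o(1)\big).$$
For a large constant $C$, this is at least $\eta\alpha/(1+\varepsilon/2)$ while $y<-C$. Thus $y$ enters a fixed interval centered at $y^*$ by time $\eta s=(1+\varepsilon/2)\alpha^{-1}\log N+O(1)$.

On that interval, the secant slopes of $\sigma$ lie in $[c,1/4]$ for some $c>0$. Since $\eta\le8-\varepsilon$,
$$|y_{s+1}-y^*|\le(1-c'\eta)|y_s-y^*|+o(\eta)$$
for some $c'>0$. Hence $y$ stays in the interval, $h_0\ge0$ throughout, and $y=y^*+o(1)$ at late steps.

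*Step 3: quadratic variation of $h_0$.* Let $w=w_0-\log N$ and $\ell(w)=\log(1+e^w)-\alpha w\ge0$. The first two derivatives of $A_0$ are $O(1/T)$ on bounded sets. Therefore
$$\Delta w=(1+o(1))\eta\rho_0+\langle\nabla w_0,\chi_s\rangle+O(\|\chi_s\|^2).$$
By (3), $\ell'(w)=-\rho_0+O(N^{-1/2+o(1)})$. Using $\ell''\le1/4$, $\eta\le8-\varepsilon$ and Young's inequality, we get
$$\Delta\ell\le-c\eta\rho_0^2+\ell'(w)\langle\nabla w_0,\chi_s\rangle+C\|\chi_s\|^2+\eta N^{-1+o(1)}.$$
Initially $\ell=O(\log N)$. Summing and applying (5) gives $\eta\sum\rho_0^2=O(\log N)$. Hence $\sum(\Delta h_0)^2=O(\log N)$. ∎

**Proof of Lemma 5.** Drop the first index $j$, and put $X=(v_i,\gamma_i)_{i\le j}$ and $\omega=h_j/T$. The recursion (6) has the form $\Delta X=G_T(X)\Delta\omega+\chi_s^X$, where $\chi_s^X$ is a fixed bounded linear image of $\chi_s$. Since
$$Ta_i=\frac{e^{\gamma_i}}{1+(\sum_ke^{\gamma_k}-1)/T},$$
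the field $G_T$ is smooth in $(X,1/T)$ near $1/T=0$. Its limit is $(n_ie^{\gamma_i},\,n_jn_ie^{\gamma_i}v_i)_i$.

As in Tian et al. (2024), the limiting solution $X^\infty$ from zero satisfies
$$\gamma_i=\tfrac12n_jv_i^2,\qquad\int_0^{v_i}e^{-n_jx^2/2}\,dx=n_i\omega.$$
This is the solution in the statement. It exists for $|\omega|<\kappa_j/n_j$.

The clock $h_0$ may oscillate, so we change variables along the flow, in the spirit of Sussmann (1978). Let $\Psi^T$ be the flow of $G_T$, and put $I(\omega,X)=\Psi^T_{-\omega}(X)$. By smooth dependence on initial conditions and parameters, $I$ is defined on a fixed neighborhood of the compact curve $\{(\omega,X^\infty(\omega)):0\le\omega\le\bar\omega\}$. Its first two derivatives are bounded there, uniformly for large $T$.

The identity $\partial_\omega I+(D_XI)G_T=0$ cancels the drift. While the iterate remains in this neighborhood,
$$\Delta I=(D_XI)\chi_s^X+O\big((\Delta\omega)^2+\|\chi_s\|^2\big).$$
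We have $\sum(\Delta\omega)^2=O(\log N/T^2)=o(1)$. Thus (5) gives $I=o(1)$, and so $X=X^\infty(\omega)+o(1)$. Individual steps are $o(1)$, so the iterate never leaves the neighborhood. ∎

**Proof of Lemma 6.** Drop the first index $j$, and put $\beta=\sum_ia_i$. On the stated range $\Delta h\ge0$, so (6) gives $v_i\ge-o(1)$ and $A\ge-o(1)$. Thus $w_j\ge n_jh-o(1)$.

For $j\ge1$, (4) gives $\rho_j=O(1/(\eta K))$ once $2h\ge\log(N\eta K)$. Hence $2h\le\log(N\eta K)+O(1)$. For $j=0$, (3) and $\rho_0\ge0$ give $h\le\log N+O(1)$. In both cases $h\le C_0T$, with $C_0$ independent of $B$.

*Step 1: monotonicity.* We show that, up to $o(1)$ on sums over intervals,
$$\Delta A\ge c\beta^2\Delta h.\tag{12}$$
The argument parallels the monotone improvement of softmax policy gradient at arbitrary step sizes (Liu et al., 2024).

First take an exact step of (6) with $\Delta h>0$. Set $Z=1-\beta+\sum_ia_ie^{\Delta\gamma_i}$, so that the new weights are $a_i'=a_ie^{\Delta\gamma_i}/Z$. Direct computation gives
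$$\Delta A=\sum_i\frac{\Delta\gamma_i(e^{\Delta\gamma_i}-1)}{Zn_jn_i\Delta h}+\sum_in_ia_i'a_i\Delta h.$$
Every term is nonnegative. If all $|\Delta\gamma_i|\le1$, then $a_i'\ge e^{-2}a_i$, and the second sum is at least $e^{-2}\beta^2\Delta h/L$.

Otherwise the first sum is at least $c/\Delta h$. To see this, use the largest $\Delta\gamma_i$ if it exceeds 1, in which case $Z\le e^{\Delta\gamma_i}$. If it does not, use an index with $\Delta\gamma_i<-1$ and the bound $Z\le e$. Since $\Delta h\le8$, (12) holds for an exact step.

The perturbation adds $\langle\nabla A,\chi_s\rangle+O(\Gamma\|\chi_s\|^2)$, with the gradient evaluated after the exact step. That gradient has norm $O(\Gamma)$ and is determined before the batch is drawn. Now (5) proves (12).

*Step 2: escape.* Fix a large constant $H\ge4$. Let $\omega_H$ be the rescaled clock at which the limiting solution has $v_j=H$. Then
$$0<\kappa_j/n_j-\omega_H\le Ce^{-H}.$$
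The clock is monotone, so Lemma 5 applies through the first step $s_1$ with $h\ge\omega_HT$. At $s_1$ we have $v_j=H+o(1)$ and $\gamma_j\ge v_j+1$. All scores are positive, and all $v_i\ge0.47$, because $\operatorname{erf}^{-1}(1/2)=0.4769\ldots$. If $j\ge1$, then also $v_0\le0.48$ and $\gamma_0\le0.23$ through step $s_1$.

Let $s_2$ be the first subsequent step with $A\ge1/10$. If the range ends before $s_1$ or $s_2$, the estimates apply up to its end. Between $s_1$ and $s_2$, all $v_i\ge0.4$, so $\beta\le1/4$. The drift of $\gamma_j$ is at least that of $v_j$, so $\gamma_j\ge v_j$. Consequently
$$e^{v_j}/(2T)\le a_j\le1/4.$$
Thus $v_j\le\log T$, and raising $v_j$ from level $k$ to level $k+1$ uses at most $CTe^{-k}+O(1)$ of the clock. Summing over levels,
$$h(s_2)-h(s_1)\le CTe^{-H}+O(\log T),\tag{13}$$
where $C$ is absolute.

*Step 3: saturation.* After $s_2$, (12) gives $A\ge1/20$. The quantity $U=\sum_i\gamma_i/n_i$ is positive at $s_1$, and has drift
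$$n_j(1-\beta)A\,\Delta h\ge0.$$
Call a step $s\ge s_2$ *exceptional* if $1-\beta>T^{-1/2}$. At such a step every $e^{\gamma_i}\le T^{3/2}$, so $U\le\frac32L\log T$. Its drift at that step is at least $T^{-1/2}\Delta h/20$. Exceptional steps therefore use only $O(\sqrt T\log T)=o(T)$ of the clock. After decreasing $c$, (12) gives
$$A\ge c\,(h-h(s_2))-o(T)\qquad(s\ge s_2).\tag{14}$$

*Step 4: the key $b_0$ when $j\ge1$.* Choose $H$ large enough that (13) is at most $T/40$. While $v_0,\gamma_0\le1$, their drifts are at most $3\Delta h/T$ and $6\Delta h/T$. During the first $T/20$ of the clock after $s_1$, they therefore remain below $0.64$ and $0.54$.

Afterwards (14) gives $A=\Omega(T)$. While $\gamma_0\le1$, we have $v_0\le1+3C_0<A$, so the drift of $\gamma_0$ is nonpositive. Hence $\gamma_0\le1$ persists. This proves the claim about $B_0$, and shows that $a_0=O(1/T)$.

*Step 5: conclusion.* By Steps 3 and 4, the drift of $\sum_iv_i$ is $(n_j-o(1))\Delta h$ at every nonexceptional step after $s_2$. At any step it lies between $0$ and $2\Delta h$. Together with (13), this gives
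$$\sum_iv_i=E_j+O(Te^{-H})+o(T).$$
We also have $A\le\sum_iv_i+o(1)$ and (14). Since $H$ is arbitrary, (7) follows.

For $j\le1$, we have $a_j=1-o(1)$ at nonexceptional steps after $s_2$, and hence $A=\sum_iv_i-o(T)$ there. Every step after $s_2$ follows either such a step or $s_2$ itself within $o(T)$ of the clock. Monotonicity extends the identity $A=E_j+o(T)$ to all steps. ∎

**Proof of Theorem 1.** Use case (a). Lemma 4 and its proof give $h_0\le\log N+O(1)$, and $2h_j\le\log(N\eta K)+O(1)$ for $j\ge1$. Since $\kappa_0>\kappa_1$, the hypothesis on $T$ yields a fixed $\delta>0$, independent of $B$, such that $n_jh_j\le(1-\delta)\kappa_jT$ for every $j$ and all large $N$.

Lemmas 3 and 5 then prove (ii) for $s\le S$. They bound $\|V\|$ and $\|Q\|$ by a constant depending only on $\delta$ and $L$. Choose $B$ larger than this constant. By Lemmas 1 and 3, $\theta_S$ is regular, so $S=K$.

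Lemmas 3 and 4 now give (i). At late steps, (3) gives $\mathbb E|p_0(\tau_1)-\alpha|=o(1)$, and (4) gives $\mathbb E[1-p_j(\tau_{j+1})]=o(1)$ for $1\le j<L$. Multiplying the transition probabilities proves the first claim of (iii). The second follows from (3) and $h_0\le\alpha\eta s$. ∎

**Proof of Theorem 2.** *Part (i).* Fix $B$ and use case (a). Suppose that all states through step $K$ are regular. By passing to subsequences, we may assume $T=o(\log N)$ or $T=\Omega(\log N)$.

If $T=o(\log N)$, then $\rho_0=\alpha-o(1)$ while $\eta s\le\frac12\log N$, and $a_{00}\ge c/T$. By (6), $v_{00}$ diverges, a contradiction.

If $T=\Omega(\log N)$, take $j=\min(1,L-1)$. Lemma 4 gives $n_jh_j(K)=\Lambda+O(1)\ge(1-o(1))\kappa_jT$. Thus $h_j/T$ passes every fixed value below $\kappa_j/n_j$. By Lemma 5, $v_{jj}$ exceeds any fixed constant, again a contradiction.

Hence $\theta_S$ is irregular with probability tending to one. By Lemmas 1 and 3, this means $\max(\|V\|,\|Q\|)>B$. Moreover, $V$ is within $o(1)$ of a matrix of rank at most $L$, so $\|V\|_{\rm op}\ge\|V\|/\sqrt L-o(1)$. Since $B$ is arbitrary, (i) follows.

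*Regularity for parts (ii) and (iii).* Use case (b) with $B>B_0$. For $j\ge1$, Lemma 6 gives
$$v_{ji}\le(\log(N\eta K)-\kappa T)_+ +o(\log N)\le(1-\varepsilon+o(1))\log N.$$
Together with Lemmas 1 and 3, this shows that $\theta_S$ is regular. Thus $S=K$.

*Part (ii).* For $j\ge1$, $w_j$ is nondecreasing up to $o(1)$. Summing (4) gives
$$h_j(s)\ge(\alpha-o(1))\,\eta s\,\sigma(\log N-w_j(s))-o(1).\tag{15}$$
Let $\eta s\ge\alpha^{-1}\log N$. If $w_j\le(1-\delta)\log N$ for a fixed $\delta>0$, then (15) contradicts $w_j\ge2h_j-o(1)$. So $w_j\ge(1-o(1))\log N$. Using this and $h_j=O(\log N)$ in (15), we obtain
$$w_j\ge\log(N\eta s)-o(\log N).$$
By (7), $w_j\le\kappa T+2E_j+o(\log N)$. Hence $E_j\ge D_s/2-o(\log N)$, and (7) gives the lower bound on $A_j$.

For $j=1$, Lemma 6 gives
$$A_1=(f_1-\kappa T)_+ +o(\log N),\qquad w_1=f_1+(f_1-\kappa T)_+ +o(\log N).\tag{16}$$
If $w_1$ reaches $\log(N\eta s)$ by step $s$, then from that point $\rho_1=O(1/(\eta s))$. The clock therefore grows by only $O(1)$ between the preceding step and step $s$. By (16), $w_1(s)\le\log(N\eta s)+o(\log N)$. Solving (16) gives the formulas for $A_1$ and $f_1$.

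Finally, a mean format probability of at least $\alpha/2$ implies $\mathbb Ep_1(\tau_2)\ge\alpha/2$. Then (4) gives $w_1\ge\log N-O(1)$, and (16) proves the last claim.

*Part (iii).* Before the step in question, $\rho_0>\alpha/2$, so Lemma 6 applies. For any fixed $C$, by (3), the training time spent with $w_0<\log N-C$ is at most $(\log N+O(1))/(\alpha-\sigma(-C)-o(1))$, provided $\sigma(-C)<\alpha$. The remaining time is $O(1)$, since $w_0$ grows at least as fast as $h_0$, up to $o(1)$. Taking $C$ large, (C1) shows that the step occurs by $K$.

By (3), $w_0\ge\log N-O(1)$ at that step, and $w_0\le\log N+O(1)$ one step earlier. In between, $f_0$ changes by $O(1)$. The analogue of (16) for $j=0$ proves the claim. ∎

**Proof of Proposition 3.** Under localization, the logits at position $T+L$ have bounded Euclidean norm, since $b_L$ is orthogonal to $b_0,\dots,b_{L-1}$.

*Part (i).* It follows that $\|p_L-p_L^*\|=O(1/N)$. The column $Fe_{\tau_L}$ is updated only at this position. If $n=(\alpha+o(1))mK$ is the number of formatted examples, then
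$$F_Ke_{\tau_L}=\frac\eta m\sum_{a=1}^n(u_{\bar y_a}-p_L^*)+O(\eta K/N).$$
The squared norm of the sum equals
$$n(1-1/M)+2\sum_{a<b}\big(1\{\bar y_a=\bar y_b\}-1/M\big).$$
The last summands are centered and pairwise uncorrelated, with variance at most $1/M$. The squared norm is therefore $(1+o(1))n$ in probability, and
$$\|F_Ke_{\tau_L}\|=(1+o(1))\sqrt{\alpha\nu}+o(1).$$
Localization makes the left side $o(1)$, so $\nu\to0$.

*Part (ii).* Bounded logits give $p_L(q)\ge c/N$, whereas $p_L^*(q)=0$. Hence $\mathcal E\ge c'/N$ at every step, and $\eta\sum_s\mathcal E=\Omega(N^\varepsilon)$. This contradicts Lemma 1. ∎

**Proof of Corollary 4.** We use two standard perturbation bounds. A perturbation of operator norm $\epsilon$ moves each singular value by at most $\epsilon$. If a simple singular value is separated by $g$ from the others and from zero, its singular vectors move by $O(\epsilon/g)$ (Wedin, 1972).

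By Theorem 1(i), $F$ is within $o(1)$ of a rank-$L$ matrix with singular values $f_0$ and $f_j/\sqrt2$ for $1\le j<L$. For $k\ge L$, truncation therefore changes the logits by $o(1)$.

Let $1\le k<L$. In the first time range, $f_0$ is the largest of these singular values. In the second, it is the smallest. In both ranges the gap is $\Omega(\log N)$, so the corresponding singular vectors of $F$ are within $o(1/\log N)$ of $u_{\tau_1}$ and $e_q$.

The truncation $\widehat F$ has norm $O(\log N)$. Hence $\widehat Fe_q=f_0u_{\tau_1}+o(1)$ in the first range, and $\widehat Fe_q=o(1)$ in the second. Every attention weight is $O(1/T)$ and $V$ is bounded. By (8), both $\widehat F\tilde e_{z_{T-1}}$ and the attention logits therefore tend to zero in mean square. Applying the softmax gives the two stated probabilities. ∎
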